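# Existence of Robust Reward Designs for Markov Decision Processes with General Leader Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward design, a *leader* spends a limited budget on extra rewards in a Markov decision process so that a *follower* adopts a policy she prefers. Wu, Ma, Fu and Han treated a leader whose reward is the indicator of the states where she can allocate. They proved that a robust optimal design exists exactly when some optimal design leaves part of the budget unspent, and they left the case of a general leader reward open. We settle that case. The budget condition must be joined by a domination condition that does not involve the budget, and the two together are necessary and sufficient. We also make existence quantitative. When the follower's rewards are randomly perturbed and the number $K$ of allocation states is fixed, some exactly optimal design has an inverse-polynomial margin with high probability, and the exponent $\Theta(K)$ is tight. Finally, deciding existence is $\Delta_2^p$-complete, already with one allocation state in general and with two for the indicator reward.

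## 1 Introduction and Background

Reward design involves a leader, who moves first by adding rewards to an environment, and a follower, who then plans optimally in that environment. A network defender, for instance, may place decoys to draw an attacker away from valuable hosts. We study followers who plan in a Markov decision process (MDP). The usual formulation lets the follower break ties in the leader's favor. Its solutions can be fragile: a different tie-breaking rule, or a small error in the follower's reward, may cost the leader her whole payoff.

Wu et al. (2024) address this with *optimal interior-point allocations*, which keep inducing the same behavior after a small perturbation. Their main theorem concerns a leader who earns one unit whenever the follower visits a state where reward can be allocated. For this *indicator reward*, an optimal interior-point allocation exists if and only if the optimal payoff can be reached without spending the whole budget (their Theorem 14). One also exists whenever some optimal allocation is robust to tie-breaking (their Theorem 15).

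The indicator reward cannot express, for example, that some real hosts matter more to the defender than others. For general leader rewards, Wu et al. introduce *optimal interior-point reward functions* and prove that they are robust. They pose a necessary and sufficient condition for their existence as an open question. Their theorem also does not say how large a margin is available, or how hard the condition is to check. This paper addresses all three points.

**Main results**

- We answer the open question (Theorem 4). For any leader reward, an optimal interior-point reward function exists if and only if some optimal occupancy measure can be induced with budget to spare and is *undominated*. The same theorem characterizes robustness to tie-breaking and gives the optimal pessimistic value at every budget. From a witness to the condition, one linear program produces the robust design (Proposition 5).
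- We determine exactly the leader rewards for which the budget condition alone always decides robustness (Corollary 6). Theorems 14 and 15 of Wu et al. are a special case.
- We bound the margin when the follower's rewards are independent with bounded densities (Theorem 7). The bound requires no assumption of unspent budget and sacrifices no payoff. Its exponent is tight up to a constant factor, even for the indicator reward (Proposition 8).
- We prove that deciding existence is $\Delta_2^p$-complete (Theorem 9). For the indicator reward, the problem is polynomial with one allocation state and $\Delta_2^p$-complete with two.

## 2 Related Work

**Reward design.** Zhang and Parkes (2008) and Ben-Porat et al. (2024) study budgeted reward design in MDPs and give hardness results and algorithms. The work closest to ours is Wu et al. (2024), whose model and solution concepts we use. Statement numbers and the open question refer to their arXiv version.

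**Principal-agent problem.** In contract theory, an action is implementable if and only if no mixture of other actions yields the same outcome distribution at lower cost (Hermalin and Katz, 1991). Our domination condition applies this duality idea to occupancy measures. We combine it with strict complementarity (Goldman and Tucker, 1956) to identify the ties that no allocation can break.

**Robust solutions to Stackelberg games.** For bimatrix games, von Stengel and Zamir (2010) describe the pessimistic value through full-dimensional best-reply regions and payoff-equivalent replies. They also show that it generically equals the optimistic value. Lemma 1(c) follows their reasoning. Our condition separates the budget from the unbreakable ties, and it can be checked for a given policy in time polynomial in the size of the MDP. Gan et al. (2023) study commitment against approximately optimal followers.

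**Smoothed analysis.** Fixing all random coefficients but one and locating a threshold is the method of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). Loff and Skomra (2024) use such thresholds to show that randomly perturbed deterministic games are well conditioned. Here the leader picks the allocation after the noise is drawn, so the whole family of MDPs that she can create must be controlled. We do this with a recursion over faces of the occupancy polytope.

**Complexity of bilevel problems.** Sugishita and Carvalho (2025) prove NP-completeness of bilevel linear and pricing problems with one upper-level variable, by encoding a truth assignment in its digits. Our reduction also encodes an assignment in a scalar. It concerns a different decision problem, and its lower level must be an MDP. It borrows the iterated tent map (Telgarsky, 2016) and the representation of a ReLU network as a difference of convex functions (Zhang et al., 2018).

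## 3 Preliminaries

### 3.1 Reward design for MDPs

Let $(\mathcal S,\mathcal A,\mathcal T,r,\gamma,\rho)$ be a finite MDP with transition kernel $\mathcal T$, reward $r$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. Put $n=|\mathcal S||\mathcal A|$. The occupancy measures form the polytope

$$\mathcal M=\{m\in\mathbb R^n\mid m\succeq0,\ Am=\rho\},\qquad (Am)(s)=\sum_a m(s,a)-\gamma\sum_{s',a'}\mathcal T(s',a',s)\,m(s',a').$$

For a reward $\tilde r\in\mathbb R^n$, let $\mathsf{BR}(\tilde r)=\arg\max_{m\in\mathcal M}\langle\tilde r,m\rangle$, which is a face of $\mathcal M$. We use three standard facts (Puterman, 1994):

- The vertices of $\mathcal M$ are the occupancy measures of deterministic policies.
- Every $m\in\mathcal M$ has total mass $1/(1-\gamma)$.
- An occupancy measure is a best response if and only if it uses only *greedy* actions, meaning maximizers in the Bellman optimality equation.

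The leader allocates on a set $\mathcal S_d$ of $K\ge1$ states with budget $C>0$. The admissible allocations are $\mathcal X=\{x\in\mathbb R^K\mid x\succeq0,\ \mathbf 1^Tx\le C\}$. Define the matrix $B$ by $(Bx)(s,a)=x(s)$ for $s\in\mathcal S_d$ and $(Bx)(s,a)=0$ otherwise. Thus $B^Tm$ lists the discounted numbers of visits to the allocation states. The follower's reward is $r_2^x=r+Bx$, and we write $\mathsf{BR}(x)$ for $\mathsf{BR}(r_2^x)$.

The leader's reward $r_1\in\mathbb R^n$ is arbitrary. The indicator reward is $r_1=B\mathbf 1$. Let $\mathsf{OptiVal}(x)$ and $\mathsf{PessVal}(x)$ be the maximum and minimum of $\langle r_1,\cdot\rangle$ over $\mathsf{BR}(x)$, and let $v_1^\star=\max_{x\in\mathcal X}\mathsf{OptiVal}(x)$. A pair $(x,m)$ is an *optimal solution* if $x\in\mathcal X$, $m\in\mathsf{BR}(x)$ and $\langle r_1,m\rangle=v_1^\star$. In that case $m$ is an *optimal occupancy measure*.

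We call $m$ *strictly affordable* if $m\in\mathsf{BR}(x)$ for some $x\succeq0$ with $\mathbf 1^Tx<C$. The budget condition of Wu et al. says that some optimal occupancy measure is strictly affordable.

### 3.2 Notions of robustness

Let $\mathcal P_m=\{x\in\mathbb R^K\mid m\in\mathsf{BR}(x)\}$ and $\tilde{\mathcal P}_m=\{\tilde r\in\mathbb R^n\mid m\in\mathsf{BR}(\tilde r)\}$. For $x\in\mathcal X$:

- $x$ is a *robust optimal allocation* if $\mathsf{PessVal}(x)=v_1^\star$.
- $x$ is an *interior-point allocation* if it is interior to some $\mathcal P_m$. Its *margin* is the radius of the largest $\ell_1$-ball around $x$ in $\mathcal P_m$.
- $r_2^x$ is an *interior-point reward function* if it is interior to some $\tilde{\mathcal P}_m$. Its *reward margin* is defined in the same way.

The last two are called *optimal* when $m$ is optimal. Existence always refers to an admissible $x$.

**Lemma 1.**

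(a) For every $\tilde r$, we have $\mathsf{BR}(\tilde r')\subseteq\mathsf{BR}(\tilde r)$ for all $\tilde r'$ near $\tilde r$.

(b) $\tilde r$ is interior to $\tilde{\mathcal P}_m$ if and only if $\mathsf{BR}(\tilde r)=\{m\}$.

(c) For every $x\in\mathcal X$ there are $x'\in\mathcal X$ and a vertex $m$ such that $\mathbf 1^Tx'<C$, $\mathsf{BR}(x')\subseteq\mathsf{BR}(x)$, and $x'$ is interior to $\mathcal P_m$.

*Proof.* See Appendix A.1. The forward direction of (b) is Proposition 19 of Wu et al. ∎

By (a), a robust optimal allocation keeps the payoff $v_1^\star$ under all sufficiently small errors in the follower's reward. By (b), $x$ is a robust optimal allocation whenever $r_2^x$ is an optimal interior-point reward function.

## 4 Unspent Budget Does Not Guarantee Robustness

**Example 2.** At the initial state, action $a\in\{0,1,2\}$ has reward $-\gamma a/2$. It leads to the only allocation state with probability $a/2$ and to an absorbing state otherwise. The allocation state leads to the absorbing state, and all other rewards are zero. The leader earns $1$ if the initial action is $1$, and nothing otherwise.

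Action $a$ pays the follower $\gamma a(x-1)/2$, so action $1$ is a best response only at $x=1$. For every $C>1$, the value $v_1^\star=1$ is reached with budget to spare. Yet $\mathsf{PessVal}(x)=0$ for every $x$.

The obstacle is that an even mixture of actions $0$ and $2$ matches action $1$ under every allocation. The next definition captures obstacles of this kind.

**Definition 3 (Domination).** The occupancy measures that *dominate* $m\in\mathcal M$ form the polytope

$$\mathcal D(m)=\{m'\in\mathcal M\mid\langle r,m'\rangle\ge\langle r,m\rangle,\ B^Tm'\succeq B^Tm\}.$$

We call $m$ *undominated* if $\mathcal D(m)=\{m\}$. The *secured value* of $m$ is $\underline v(m)=\min_{m'\in\mathcal D(m)}\langle r_1,m'\rangle$.

Neither notion involves $C$, and both can be evaluated by linear programming. Directly from the definition,

$$x\succeq0\ \text{ and }\ m\in\mathsf{BR}(x)\quad\Longrightarrow\quad\mathcal D(m)\subseteq\mathsf{BR}(x).\tag{1}$$

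## 5 Existence of Robust Optimal Designs

### 5.1 A necessary and sufficient condition

An exhausted budget and domination turn out to be the only obstacles.

**Theorem 4.** Let $r_1$ be arbitrary.

(a) An optimal interior-point reward function exists if and only if some optimal occupancy measure is strictly affordable and undominated.

(b) A robust optimal allocation exists if and only if some optimal occupancy measure $m$ is strictly affordable and satisfies $\underline v(m)=v_1^\star$.

(c) Whether or not these conditions hold,

$$\max_{x\in\mathcal X}\mathsf{PessVal}(x)=\max\{\underline v(m)\mid m\text{ is strictly affordable}\},$$

and the left maximum is attained at an interior-point allocation.

In each part, the occupancy measure can be taken to be a vertex.

*Proof.* See Appendix A.3. ∎

### 5.2 Computing a robust design

The main step in the proof is that any unspent budget, however small, can remove all breakable ties at once.

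**Proposition 5.** Let $x^0\succeq0$, $\mathbf 1^Tx^0<C$ and $m\in\mathsf{BR}(x^0)$. There are $x\in\mathcal X$ and $\bar m\in\mathcal D(m)$ such that

$$\mathsf{BR}(x)=\{m'\in\mathcal M\mid\operatorname{supp}m'\subseteq\operatorname{supp}\bar m\}\subseteq\mathsf{BR}(x^0).$$

They can be computed from $(x^0,m)$ by solving one linear program of polynomial size.

*Proof.* See Appendix A.2. ∎

If $m$ is a vertex that satisfies the condition in Theorem 4(a) or 4(b), this $x$ is the design whose existence is asserted.

The proofs of Theorem 4 and Proposition 5 work for any matrix $B$ and any nonempty bounded set $\{m\succeq0\mid Am=\rho\}$. They therefore also cover payments on state-action pairs and undiscounted finite-horizon problems.

### 5.3 When the budget condition suffices

Call $r_1$ *aligned* if $r_1=\kappa\mathbf 1+Bw$ for some $\kappa\in\mathbb R$ and $w\succeq0$.

**Corollary 6.** If $r_1$ is aligned, the following are equivalent:

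1. Some optimal occupancy measure is strictly affordable.
2. A robust optimal allocation exists.
3. An optimal interior-point allocation exists.

If $r_1$ is not aligned and $|\mathcal A|\ge2$, there are $\mathcal T$, $r$ and $\rho$ for which statement 1 holds and statement 2 fails at every budget.

*Proof.* Let $r_1$ be aligned. Every $m'\in\mathcal D(m)$ satisfies $\langle r_1,m'-m\rangle=\langle w,B^T(m'-m)\rangle\ge0$, so $\underline v(m)=\langle r_1,m\rangle$. Theorem 4(b) gives $1\Rightarrow2$, and Theorem 4(c) gives $2\Rightarrow3$. If $x\in\mathcal X$ is interior to $\mathcal P_m$, then $(1-t)x\in\mathcal P_m$ for small $t>0$. This gives $3\Rightarrow1$.

For the converse, take $r=0$. Then $\mathsf{BR}(0)=\mathcal M$, so statement 1 holds.

Suppose first that $r_1(s,\cdot)$ is not constant for some $s$. Start at $s$ and make it absorbing. All policies tie under every allocation, so statement 2 fails.

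Otherwise $r_1$ depends only on the state. Since it is not aligned, there are $s\notin\mathcal S_d$ and $s'$ with $r_1(s')<r_1(s)$. Start at $s$, let one action stay at $s$, and let the others move to $s'$, which is absorbing. Moving at once is a best response to every $x\succeq0$, and it pays the leader less than staying. So statement 2 fails again. ∎

Taking $\kappa=0$ and $w=\mathbf 1$ recovers Theorems 14 and 15 of Wu et al.

## 6 Margins under Random Rewards

A margin protects the leader only if it exceeds her modeling error. We now bound it when $r$ is random, for instance a nominal reward plus independent noise. The leader knows the realized $r$, and optimality refers to that realization.

**Theorem 7.** Suppose that the entries of $r$ are independent, with densities bounded by $\phi$. For $\eta\in(0,1)$, put

$$L=\frac{n\phi}{1-\gamma},\qquad c=\frac{\eta}{2L\,(1+2LC)^K}.$$

With probability at least $1-\eta$, simultaneously for all $r_1$, there is an optimal solution $(x,m)$ with

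$$\langle r_2^x,m-m'\rangle\ge\frac c2\,\|m-m'\|_1\qquad\text{for all }m'\in\mathcal M.\tag{2}$$

In that case $x$ is an optimal interior-point allocation with margin at least $c$, and $r_2^x$ is an optimal interior-point reward function with reward margin at least $c$.

*Proof.* See Appendix B.1. ∎

Letting $\eta\to0$ shows that the condition in Theorem 4(a) holds almost surely.

Inequality (2) also covers bounded rationality. If $r_1$ takes values in $[0,1]$, a response $m'$ that is within $\delta$ of optimal for the follower costs the leader at most $\frac12\|m-m'\|_1\le\delta/c$.

For fixed $K$, the bound on $c$ is inverse polynomial. The exponent must grow linearly with $K$.

**Proposition 8.** For every odd $K\ge3$ and integer $q\ge K$, there is an instance of Theorem 7 with the indicator reward, $\gamma=1/2$ and $LC=O(q^5)$ that has the following property. With probability one, every optimal solution has margin and reward margin below

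$$2q^{-(K-1)/2}=(LC)^{-\Omega(K)}.$$

*Proof.* See Appendix B.2. ∎

## 7 Complexity of Deciding Existence

The conditions in Theorem 4 are easy to check for a given policy once $v_1^\star$ is known. The next theorem classifies the full problem. Inputs are rational and written in binary, and $\Delta_2^p=\mathrm P^{\mathrm{NP}}$.

**Theorem 9.**

(a) Deciding whether an optimal interior-point reward function exists is $\Delta_2^p$-complete. So is deciding whether a robust optimal allocation exists. Both remain complete when $K=1$.

(b) For the indicator reward, deciding whether an optimal interior-point allocation exists is in $\mathrm P$ when $K=1$ and is $\Delta_2^p$-complete when $K=2$.

Hardness holds with $|\mathcal A|=2$, $\gamma=1/2$ and $C=2$.

*Proof.* See Appendix C. ∎

Wu et al. solve two mixed-integer programs in sequence, first for $v_1^\star$ and then for the margin. Unless $\mathrm{NP}=\mathrm{coNP}$, Theorem 9 rules out a polynomial-time reduction of the existence question to the feasibility of a single mixed-integer linear program.

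## 8 Conclusions

For any leader reward, the existence of a robust optimal design is decided by two conditions: whether an optimal behavior can be induced with budget to spare, and which behaviors dominate it. The second condition is automatic for aligned rewards, which explains why it does not appear in the theorem of Wu et al. Deciding existence is hard in the worst case. Under random rewards, a robust optimal design exists almost surely, and its margin is inverse polynomial with high probability when $K$ is fixed. We have not determined the best constant in the exponent of that margin.

## Appendix A. Proofs on the existence of robust designs

### A.1 Proof of Lemma 1

(a) There are finitely many vertices, and a vertex that is strictly suboptimal for $\tilde r$ stays so nearby. Every best-response set is the convex hull of the vertices it contains.

(b) If $\mathsf{BR}(\tilde r)=\{m\}$, apply (a). Conversely, suppose that $m\ne m'$ both lie in $\mathsf{BR}(\tilde r)$. Then $m'$ is strictly better than $m$ under $\tilde r+t(m'-m)$ for every $t>0$, so $\tilde r$ is not interior to $\tilde{\mathcal P}_m$.

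(c) Each pair of vertices with $B^Tm\ne B^Tm'$ defines a hyperplane $\{y\mid\langle r_2^y,m-m'\rangle=0\}$. The set $\mathcal X$ is the closure of its interior. Hence we can pick $x'$ in its interior, off these finitely many hyperplanes, and so close to $x$ that $\mathsf{BR}(x')\subseteq\mathsf{BR}(x)$.

All vertices of $\mathsf{BR}(x')$ have the same image under $B^T$. Since they tie at $x'$, they tie at every allocation. By (a), every allocation near $x'$ has one of them as a best response, and hence all of them. Take $m$ to be any of these vertices. ∎

### A.2 Proof of Proposition 5

Consider the linear program

$$\max_{m'}\ \langle r,m'\rangle\quad\text{subject to}\quad Am'=\rho,\quad B^Tm'\succeq B^Tm,\quad m'\succeq0,$$

and its dual

$$\min_{V,y}\ \langle\rho,V\rangle-\langle y,B^Tm\rangle\quad\text{subject to}\quad z:=A^TV-r-By\succeq0,\quad y\succeq0.$$

The primal is bounded and $m$ is feasible for it. By the strict complementarity theorem of Goldman and Tucker (1956), there are optimal solutions $\bar m$ and $(V,y)$ such that exactly one of $\bar m_j$ and $z_j$ is positive for each $j$. To compute them, maximize $\tau\le1$ subject to primal and dual feasibility, equality of the two objectives, and $\bar m+z\succeq\tau\mathbf 1$. Since $m$ is feasible and $\bar m$ is optimal, $\bar m\in\mathcal D(m)$.

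Let $F=\{m'\in\mathcal M\mid\operatorname{supp}m'\subseteq\operatorname{supp}\bar m\}$. Every $m'\in\mathcal M$ satisfies

$$\langle r_2^y,m'\rangle=\langle\rho,V\rangle-\langle z,m'\rangle.$$

The term $\langle z,m'\rangle$ is nonnegative and vanishes exactly on $F$. Hence $\mathsf{BR}(y)=F$.

For $m'\in F$ and small $t>0$, the point $m''=\bar m+t(\bar m-m')$ lies in $F$. Therefore,

$$\text{for each }m'\in F\text{ there are }m''\in F\text{ and }\lambda\in(0,1)\text{ with }\bar m=\lambda m'+(1-\lambda)m''.\tag{3}$$

In particular, a convex function that attains its maximum over $F$ at $\bar m$ is constant on $F$. By (1), $\bar m\in\mathsf{BR}(x^0)$. Applying the observation to $\langle r_2^{x^0},\cdot\rangle$ gives $F\subseteq\mathsf{BR}(x^0)$.

The vector $y$ may exceed the budget, but $x=(1-t)x^0+ty$ is admissible for small $t\in(0,1)$. We have $r_2^x=(1-t)r_2^{x^0}+t\,r_2^y$, and the two rewards on the right have a common maximizer. Hence $\mathsf{BR}(x)=\mathsf{BR}(x^0)\cap\mathsf{BR}(y)=F$. ∎

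### A.3 Proof of Theorem 4

The secured value has three properties:

- $\underline v(m)\le\langle r_1,m\rangle$, because $m\in\mathcal D(m)$.
- $\underline v$ is convex, because $\lambda\mathcal D(m_1)+(1-\lambda)\mathcal D(m_2)\subseteq\mathcal D(\lambda m_1+(1-\lambda)m_2)$ for $\lambda\in[0,1]$.
- $\underline v(\bar m)\ge\underline v(m)$ for $\bar m\in\mathcal D(m)$, because $\mathcal D(\bar m)\subseteq\mathcal D(m)$.

*Part (c).* The strictly affordable measures form a nonempty union of faces of $\mathcal M$. By convexity, $\underline v$ attains its maximum $\theta$ over this union at a vertex $m$.

Apply Proposition 5 to $m$ to obtain $x$ and $\bar m$. All points of $F=\mathsf{BR}(x)$ are strictly affordable, and $\underline v(\bar m)\ge\theta$. So $\bar m$ maximizes $\underline v$ over $F$, and (3) shows that $\underline v=\theta$ on $F$. Hence $\mathsf{PessVal}(x)\ge\theta$.

Conversely, take any $x\in\mathcal X$, and let $x'$ and $m$ be given by Lemma 1(c). Then $m$ is strictly affordable, and by (1),

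$$\mathcal D(m)\subseteq\mathsf{BR}(x')\subseteq\mathsf{BR}(x).\tag{4}$$

Thus $\mathsf{PessVal}(x)\le\mathsf{PessVal}(x')\le\underline v(m)\le\theta$. This proves the formula. If $x$ is a maximizer, so is the interior-point allocation $x'$.

*Part (b).* A strictly affordable $m$ satisfies $\underline v(m)\le\langle r_1,m\rangle\le v_1^\star$. So $\theta=v_1^\star$ exactly when some strictly affordable $m$ has $\underline v(m)=v_1^\star$, and such an $m$ is optimal. Now apply (c).

*Part (a), necessity.* Let $r_2^x$ be an optimal interior-point reward function. By Lemma 1(b), $\mathsf{BR}(x)$ consists of one optimal occupancy measure. By (4), this measure is the strictly affordable vertex $m$ from Lemma 1(c), and $\mathcal D(m)=\{m\}$.

*Part (a), sufficiency.* Let $m$ be optimal and undominated, with $m\in\mathsf{BR}(x^0)$, $x^0\succeq0$ and $\mathbf 1^Tx^0<C$. Write $m=\sum_i\lambda_im_i$ as a convex combination of vertices of $\mathsf{BR}(x^0)$ with all $\lambda_i>0$.

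Each $m_i$ pays the leader at most $v_1^\star$, so each is optimal. If $m'\in\mathcal D(m_1)$, then $m+\lambda_1(m'-m_1)\in\mathcal D(m)$, which forces $m'=m_1$. We may therefore replace $m$ by $m_1$ and assume that $m$ is a vertex.

In Proposition 5 we must now have $\bar m=m$. Since $m$ is a vertex, (3) gives $\mathsf{BR}(x)=\{m\}$. Lemma 1(b) completes the proof. ∎

## Appendix B. Proofs on margins

### B.1 Proof of Theorem 7

Index the state-action pairs by $j=1,\dots,n$. The following is a consequence of the performance difference identity (Kakade and Langford, 2002).

**Lemma 10.** For a vertex $m$ and any $m'\in\mathcal M$,

$$\|m-m'\|_1\le\frac2{1-\gamma}\sum_{j:\,m_j=0}m'_j.$$

*Proof.* Let the deterministic policy $\pi$ induce $m$. Let $V$ be its value function for the reward $f=\operatorname{sign}(m'-m)$, so that $\|V\|_\infty\le1/(1-\gamma)$. Since $\langle A^TV,m'\rangle=\langle V,\rho\rangle=\langle f,m\rangle$, we have $\|m-m'\|_1=\langle f-A^TV,m'\rangle$.

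The entries of $f-A^TV$ have absolute value at most $1+\frac{1+\gamma}{1-\gamma}=\frac2{1-\gamma}$. They vanish on the pairs chosen by $\pi$, and $m$ vanishes on all other pairs. ∎

*Proof of Theorem 7.* For now let $c>0$ be arbitrary, and put $\epsilon=c/(1-\gamma)$. For $J\subseteq\{1,\dots,n\}$, let $\mathcal M_J$ be the face of $\mathcal M$ on which all coordinates in $J$ vanish.

For a vertex $m$ of $\mathcal M_J$ and $0\le k\le n$, let $h_m^k$ be the indicator vector of $\{j\le k\mid m_j=0\}$. Define the event

$$E_k(m,J)=\big\{\text{for some }x\in\mathcal X,\ m\text{ maximizes }\langle r_2^x+\epsilon h_m^k,\cdot\rangle\text{ over }\mathcal M_J\big\}.$$

These are closed sets of rewards $r$, because $\mathcal X$ is compact. Let

$$N=\max_J\sum_m\mathbb P\big(E_0(m,J)\big),$$

where the sum runs over the vertices of $\mathcal M_J$. The number $N$ is finite and does not depend on $c$.

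*Step 1.* We show that, for every $J$,

$$\sum_m\mathbb P\big(E_0(m,J)\setminus E_n(m,J)\big)\le LcN.\tag{5}$$

Fix $m$ and $k\ge1$. If $m_k>0$, then $E_{k-1}(m,J)=E_k(m,J)$. Suppose that $m_k=0$, and condition on all entries of $r$ except the $k$-th. Let $I$ be the set of values of that entry for which $E_{k-1}(m,J)$ holds.

Lowering the entry leaves the payoff of $m$ unchanged and raises no other payoff, so $I$ is closed downward. The event $E_k(m,J)$ holds exactly for the values in $I-\epsilon$. The set $I\setminus(I-\epsilon)$ has length at most $\epsilon$, and hence probability at most $\phi\epsilon$.

Moreover, $I$ is empty unless $E_0(m,J\cup\{k\})$ holds. Indeed, $\langle h_m^{k-1},m\rangle=0$ and $h_m^{k-1}\succeq0$. So an allocation $x$ witnessing $E_{k-1}(m,J)$ satisfies $\langle r_2^x,m\rangle\ge\langle r_2^x,m'\rangle$ for all $m'\in\mathcal M_{J\cup\{k\}}$, and these inequalities do not involve the $k$-th entry. Consequently,

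$$\mathbb P\big(E_{k-1}(m,J)\setminus E_k(m,J)\big)\le\phi\epsilon\,\mathbb P\big(E_0(m,J\cup\{k\})\big).$$

The vertices of $\mathcal M_J$ with $m_k=0$ are the vertices of $\mathcal M_{J\cup\{k\}}$. Summing over them and then over $k$ gives (5), because $n\phi\epsilon=Lc$.

*Step 2.* Suppose that $x$ witnesses $E_n(m,J)$. By Lemma 10,

$$\langle r_2^x,m-m'\rangle\ge\epsilon\langle h_m^n,m'\rangle\ge\frac c2\|m-m'\|_1\qquad\text{for all }m'\in\mathcal M_J.\tag{6}$$

Suppose that, for the same $r$, $x'$ witnesses $E_n(m',J)$ for a different vertex $m'$. Adding the two instances of (6) gives

$$\langle B(x-x'),m-m'\rangle\ge c\|m-m'\|_1.$$

Thus $\|x-x'\|_\infty\ge c$. All witnesses lie in $[0,C]^K$, so at most $(1+C/c)^K$ of the events $E_n(m,J)$ can hold at once.

*Step 3.* Steps 1 and 2 give, for every $c>0$,

$$N\le(1+C/c)^K+LcN.$$

Taking $c=1/(2L)$ yields $N\le2(1+2LC)^K$.

Now take $c$ as in the theorem and $J=\emptyset$. The right side of (5) is at most $\eta$. So, with probability at least $1-\eta$, every vertex that is a best response to some admissible allocation satisfies (6) for some admissible allocation. For every $r_1$, one of these vertices is an optimal occupancy measure. This proves (2).

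Finally, the entries of $m-m'$ sum to zero. Their sum over any set of coordinates is therefore at most $\frac12\|m-m'\|_1$ in absolute value. Hence a perturbation of $x$ or of $r_2^x$ with $\ell_1$-norm at most $c$ changes the left side of (2) by at most $\frac c2\|m-m'\|_1$. Both margins are thus at least $c$. ∎

### B.2 Proof of Proposition 8

*The instance.* Write $K=2k+1$ and take $C=4qk+2$. The allocation states are $d_0$ and $d_i,d_i'$ for $1\le i\le k$, with allocations $x_0$ and $x_i,x_i'$. There are two actions, *pass* and *fail*. Under both, the allocation states and one further state $e$ lead to an absorbing state.

The initial distribution is supported on the following *tests*, where $1\le i\le k$ and $1\le l\le2q$.

| Test | Pass leads to | Fail leads to | Pass is greedy iff | Nominal threshold |
|---|---|---|---|---|
| $t_{i,l}$ | $d_i$ | $e$ | $x_i\ge c_{i,l}$ | $l$ |
| $g_i$ | $d_i$ or $d_i'$, equally likely | $e$ | $(x_i+x_i')/2\ge b_i$ | $2q$ |
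| $g_0$ | $d_0$ | each $d_i$ with probability $q^{-i}$, otherwise $e$ | $x_0-\sum_{i=1}^kq^{-i}x_i\ge b_0$ | $1$ |

The nominal reward for failing a test is half its nominal threshold. All other nominal rewards are zero. Add independent noise, uniform on $[-\xi,\xi]$ with $\xi=1/(48K)$, to every reward. Then $\phi=24K$ and $n=O(qK)$, so $LC=O(q^2K^3)=O(q^5)$.

At each test, twice the advantage of passing equals the left side of its inequality minus a random threshold that does not depend on $x$. This defines $c_{i,l}$ and $b_i$. The value of the absorbing state cancels. The noise at the test moves the threshold by at most $4\xi$, and the noise at its successors moves it by at most $2\xi$. So each threshold is within $1/(8K)$ of its nominal value. In particular,

$$R_0:=C-b_0-2\sum_{i=1}^kb_i\in[7/8,\,9/8].$$

Passing a test strictly increases the probability of reaching an allocation state. We can therefore choose $\rho$ so that, for some $\kappa>0$, the leader gains $\kappa$ from a pass at each of $g_0,\dots,g_k$ and $\kappa(2q+1)^{-i}$ from a pass at $t_{i,l}$.

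*Optimal solutions.* Let $l_i$ be the number of thresholds $c_{i,1}<\dots<c_{i,2q}$ that $x_i$ reaches, and put $c_{i,0}=0$. An admissible allocation with levels $(l_1,\dots,l_k)$ can satisfy the inequalities of all of $g_0,\dots,g_k$ if and only if

$$\sum_{i=1}^kq^{-i}c_{i,l_i}\le R_0.\tag{7}$$

Necessity follows by substituting those inequalities into the budget constraint. For sufficiency, take $x_i=c_{i,l_i}$, $x_i'=2b_i-x_i\ge0$ and $x_0=b_0+\sum_iq^{-i}x_i$.

The tests $t_{i,l}$ are together worth less than $\kappa$, and zero levels satisfy (7). So every optimal solution passes all of $g_0,\dots,g_k$. The levels act as digits in base $2q+1$, so an optimal solution maximizes $(l_1,\dots,l_k)$ lexicographically subject to (7). That is, $l_i$ is the largest level for which

$$R_i:=R_{i-1}-q^{-i}c_{i,l_i}\ge0.$$

*The margin.* We claim that $R_i<\frac54q^{-i}$. This holds for $i=0$. If it holds for $i-1$, then $q^iR_{i-1}<\frac54q<c_{i,2q}$, so $l_i<2q$. Maximality of $l_i$ gives

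$$R_i<q^{-i}(c_{i,l_i+1}-c_{i,l_i})\le\tfrac54q^{-i}.$$

At an optimal solution $(x,m)$, we have $x_0\le C-2\sum_{i\ge1}b_i$ and $x_i\ge c_{i,l_i}$. Hence

$$x_0-\sum_{i=1}^kq^{-i}x_i-b_0\le R_k<\tfrac54q^{-k}.$$

Lowering $x_0$ by $2q^{-k}$, or raising the reward for failing $g_0$ by that amount, makes passing $g_0$ strictly suboptimal. Then $m$ is no longer a best response. ∎

## Appendix C. Proofs on complexity

### C.1 Simulating a circuit by an MDP

A *circuit* is a sequence of functions $g_0(u)=u,g_1,\dots,g_H$ of a real variable. Each $g_k$ with $k\ge1$ is one of the following:

- an *affine gate* $b+\sum_{j<k}a_jg_j$, with rational $b$ and integers $a_j$ that are not all zero;
- a *ReLU gate* $\max\{g_j,0\}$, with $j<k$.

Circuits express absolute values, maxima and minima through $|a|=2\max\{a,0\}-a$, $\max\{a,b\}=b+\max\{a-b,0\}$ and $\min\{a,b\}=a-\max\{a-b,0\}$.

Throughout this appendix's constructions, $\gamma=1/2$ and unspecified rewards are zero. Where only one action is described, the second action has the same transitions and a reward lower by $1$, so it is never greedy. Two states $d_1,d_2$ lead to an absorbing state $o$. Let $V$ be the follower's optimal value function, and put $u=V(d_1)-V(d_2)$.

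**Lemma 11.** Given a circuit, one can construct in polynomial time an MDP with states $s_j^\pm$ and positive integers $\Lambda_j$ such that, for any rewards at $d_1$ and $d_2$,

$$V(s_j^+)-V(s_j^-)=g_j(u)/\Lambda_j\qquad(0\le j\le H).$$

From $s_j^\pm$, every policy visits $\{d_1,d_2\}$ exactly once, after $H$ steps. If no ReLU gate has input zero at $u$, every state has a unique greedy action.

*Proof.* We build layers $k=0,\dots,H$. Layer $k$ has states $s_{k,j}^\pm$ for $j\le k$, and we maintain

$$V(s_{k,j}^+)-V(s_{k,j}^-)=g_j(u)/\Lambda_{k,j}.$$

Start with $s_{0,0}^+=d_1$, $s_{0,0}^-=d_2$ and $\Lambda_{0,0}=1$. For $j<k$, let $s_{k,j}^\pm$ lead to $s_{k-1,j}^\pm$, and put $\Lambda_{k,j}=2\Lambda_{k-1,j}$.

If $g_k=\max\{g_j,0\}$, the two actions at $s_{k,k}^+$ lead to $s_{k-1,j}^+$ and $s_{k-1,j}^-$, while $s_{k,k}^-$ leads to $s_{k-1,j}^-$. The difference of values is $\max\{g_j(u),0\}/(2\Lambda_{k-1,j})$, so put $\Lambda_{k,k}=2\Lambda_{k-1,j}$.

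If $g_k=b+\sum_ja_jg_j$, let $W=\sum_j|a_j|\Lambda_{k-1,j}$. With probability $|a_j|\Lambda_{k-1,j}/W$, the state $s_{k,k}^\pm$ moves to $s_{k-1,j}^\pm$ if $a_j>0$ and to $s_{k-1,j}^\mp$ if $a_j<0$. Give $s_{k,k}^+$ the reward $b/(2W)$. The difference of values is $g_k(u)/(2W)$, so put $\Lambda_{k,k}=2W$.

Each layer multiplies the largest $\Lambda$ by at most $2$ for a ReLU gate and $2\sum_j|a_j|$ for an affine gate. All numbers therefore have polynomial length. Two actions can tie only at a ReLU gate with input zero. Layer $H$ supplies the required states. ∎

### C.2 Encoding a formula

Krentel (1988) proved that the following problem is $\Delta_2^p$-complete: given a Boolean formula $\psi_0$, decide whether it is satisfiable and its lexicographically largest satisfying assignment ends in $1$.

Name the variables of $\psi_0$ as $z_3,\dots,z_\ell$, push all negations to the variables, and put

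$$\psi=z_1\wedge\big((z_2\wedge\psi_0)\vee(\neg z_2\wedge\neg z_\ell)\big).$$

Identify an assignment $z$ with the integer $\sum_i2^{\ell-i}z_i$. The formula $\psi$ has a largest satisfying assignment $z^\star>0$, and $\psi_0$ is a yes-instance exactly when $z^\star$ is odd.

Define $w_1=u$ and $w_{j+1}=1-2|w_j|$. Let $z(u)$ be the assignment with $z(u)_j=1$ if and only if $w_j>0$.

For every assignment $z$, there is $u_z\in(-1,1)$ at which $z(u_z)=z$ and $|w_j|\ge2^{-\ell}$ for all $j\le\ell$. To see this, set $|w_\ell|=1/2$ and $|w_j|=(1-w_{j+1})/2$, with signs prescribed by $z$. Backward induction gives $2^{j-\ell-1}\le|w_j|\le1-2^{j-\ell-1}$.

For $i\le\ell$, obtain $f_i(u)$ from the formula $\psi\wedge z_i$ as follows. Replace $\wedge$ by $\min$ and $\vee$ by $\max$. Replace the $p$-th literal occurrence ($p\ge1$) by the *leaf* $w_j-2^{-\ell-p}$ if it is $z_j$, and by $-w_j-2^{-\ell-p}$ if it is $\neg z_j$. Also put $f_{\ell+1}=\max\{w_\ell,0\}$. One circuit of polynomial size computes all the $f_i$. Define

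$$J_\ge(u)=\sum_{i:\,f_i(u)\ge0}2^{\ell+1-i},\qquad J_>(u)=\sum_{i:\,f_i(u)>0}2^{\ell+1-i}.$$

**Lemma 12.**

(a) $J_\ge(u)\le2z^\star+1$ for all $u\in\mathbb R$, with equality at $u_{z^\star}$.

(b) If $z^\star$ is even, then $J_>(u)<2z^\star+1$ for all $u\in\mathbb R$.

(c) If $z^\star$ is odd, there is $u\in(-1,1)$ with $J_>(u)=2z^\star+1$ at which no $f_i$ and no ReLU input vanishes.

*Proof.* A nonnegative leaf corresponds to a literal that is true under $z(u)$. So, for $i\le\ell$, $f_i(u)\ge0$ implies that $z(u)$ satisfies $\psi\wedge z_i$. Hence $J_\ge(u)\le2z(u)+1$ always, and $J_\ge(u)=1$ if $z(u)$ violates $\psi$. This gives the bound in (a), with equality only if $z(u)=z^\star$.

At $u_{z^\star}$, every true literal has a positive leaf. So $f_i>0$ whenever $z_i^\star=1$, and equality holds in (a).

If $J_>(u)=2z^\star+1$, then $z(u)=z^\star$, and $f_{\ell+1}(u)>0$ by parity. Thus $z^\star$ is odd, which proves (b).

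If $z^\star$ is odd, then $J_>=2z^\star+1$ at $u_{z^\star}$, and on a neighborhood of it by continuity. On that neighborhood $f_{\ell+1}>0$. Each $w_j$ has finitely many linear pieces, with slopes $\pm2^{j-1}$. The difference of two leaves of the same formula is therefore either a nonzero constant or has nonzero slope on every piece.

It follows that the $w_j$, the leaves and these differences have finitely many zeros in total. At any $u$, each ReLU input and each $f_i$ with $i\le\ell$ equals one of these functions. Avoiding their zeros proves (c). ∎

### C.3 Proof of Theorem 9

*Membership.* By linear programming duality, the least budget that induces a given $m$ is

$$\operatorname{cost}(m)=\min\big\{\mathbf 1^Tx\ \big|\ x\succeq0,\ A^T\nu\succeq r_2^x,\ \langle\rho,\nu\rangle=\langle r_2^x,m\rangle\big\}.$$

This is a linear program in $(x,\nu)$. Hence it is in NP to decide whether some deterministic policy has cost at most $C$ and leader payoff at least a given number. These payoffs are rationals of polynomial length, so binary search with an NP oracle determines $v_1^\star$.

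One more query asks for a deterministic policy with payoff $v_1^\star$ and cost less than $C$ that meets the remaining condition of Theorem 4(a) or 4(b). Checking $\mathcal D(m)=\{m\}$ takes $2n$ linear programs, and computing $\underline v(m)$ takes one. Both problems in (a) are thus in $\Delta_2^p$. By Corollary 6, so is the problem in (b).

For hardness, apply Lemma 11 to the circuit of Appendix C.2. Relabel so that $s_i^\pm$ and $\Lambda_i$ belong to $f_i$. Add initial states $t_1,\dots,t_{\ell+1}$ with $\rho(t_i)$ proportional to $2^{\ell+1-i}$, and take $C=2$.

*Hardness in (a).* Let $\mathcal S_d=\{d_1\}$ and give $d_2$ the reward $1$. Then $u=x-1$ ranges over $[-1,1]$. At $t_i$, action $1$ leads to $s_i^+$ and action $0$ leads to $s_i^-$. Set $r_1(t_i,1)=1$ for all $i$, and $r_1=0$ elsewhere.

The advantage of action $1$ at $t_i$ is $f_i(u)/(2\Lambda_i)$. So $\mathsf{OptiVal}(x)$ and $\mathsf{PessVal}(x)$ equal $J_\ge(u)$ and $J_>(u)$, up to a common positive factor. By Lemma 12(a), $v_1^\star$ corresponds to $2z^\star+1$.

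If $z^\star$ is even, Lemma 12(b) shows that there is no robust optimal allocation, and hence no optimal interior-point reward function. If $z^\star$ is odd, Lemma 12(c) gives an optimal allocation with a unique best response. By Lemma 1(b), both then exist.

*Hardness in (b).* Let $\mathcal S_d=\{d_1,d_2\}$ with the indicator reward. Then $u=x_1-x_2$, and $\sigma=2-x_1-x_2\ge0$ is the unspent budget. At $t_i$:

- action $1$ leads to $s_i^+$, $d_1$ and $d_2$ with probabilities $\frac12$, $\frac14$ and $\frac14$;
- action $0$ has reward $\frac14$ and leads to $s_i^-$ and $o$ with probability $\frac12$ each.

The advantage of action $1$ is

$$\frac{f_i(u)}{4\Lambda_i}+\frac{x_1+x_2}8-\frac14=\frac18\left(\frac{2f_i(u)}{\Lambda_i}-\sigma\right).$$

By Lemma 11, the leader's payoff from $s_i^\pm$ is $2^{-H}$ under every policy. Her payoff from $t_i$ is therefore $2^{-H-2}$ after action $0$ and $2^{-H-2}+\frac14$ after action $1$. After a common increasing affine rescaling,

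$$\mathsf{OptiVal}(x)\le J_\ge(u),\qquad\mathsf{PessVal}(x)\le J_>(u),$$

with equality in both when $\sigma=0$. Every $u\in[-1,1]$ arises from an admissible allocation with $\sigma=0$. By Lemma 12, a robust optimal allocation exists exactly when $z^\star$ is odd. By Corollary 6, the same holds for an optimal interior-point allocation.

*The case $K=1$ in (b).* Let $0\le x<C$, $m\in\mathsf{BR}(x)$ and $m'\in\mathsf{BR}(C)$. Adding the two optimality inequalities gives $(C-x)\langle r_1,m'-m\rangle\ge0$. Hence $\mathsf{OptiVal}(x)\le\mathsf{PessVal}(C)$.

It follows that $v_1^\star=\mathsf{OptiVal}(C)$, and a robust optimal allocation exists if and only if $\mathsf{PessVal}(C)=\mathsf{OptiVal}(C)$. This equality can be checked by linear programming, and Corollary 6 completes the proof. ∎
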